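# The Error of the Nearest Positive Semidefinite Hankel Matrix under White Noise: Matching Bounds up to Logarithmic Terms

Claude

*Autonomous unpublished manuscript*

**Abstract:** An $n\times n$ positive semidefinite Hankel matrix $H$ is observed in Gaussian white noise of variance $\sigma^2$, and the data are projected, in the Frobenius norm, onto the cone of such matrices. Let $k$ be the least rank of a matrix of the cone within distance $\sigma$ of $H$. We prove that the mean square error is $\sigma^2(2k+O(\log n\log(k+2)))$, uniformly in $H$ and $\sigma$. Up to the same remainder, no estimator has a smaller worst-case error near $H$. Hence the projection is locally minimax, with the exact constant, when $k/(\log n\log\log n)\to\infty$. The upper bound holds with remainder $O(\log n)$ and needs only second moments of the noise.

**Keywords:** *Hankel matrix; projection; semidefinite programming; moment cone; oracle inequality; minimax estimation.*

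**Mathematics Subject Classification (2020):** 15B05, 62C20, 90C22.

## 1 Introduction

A measured covariance or moment matrix is often known to be positive semidefinite and Hankel, apart from noise. It is then replaced by the nearest matrix with both properties. Alshahrani and Al-Homidan [1] compute this matrix, without a rank constraint, by alternating projections and by several conic formulations, which they test on random data. They end with a warning that positive definite Hankel matrices are exponentially ill-conditioned [2]. We study the question behind the computation: how close is the nearest matrix to the true one, and could another method do better?

Beckermann and Townsend [3] showed that positive definite Hankel matrices have numerical rank $O(\log n\log(1/\varepsilon))$. Kapralov, Musco and Sheth [14] constructed Hankel approximants of this rank, not necessarily semidefinite. Their error bound allows arbitrary noise, but is proportional to the whole norm of the noise.

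For sums of $r$ complex exponentials in white noise, tuned convex methods have squared error $O(\sigma^2r\log n)$ when the frequencies are separated [20]. Separation can be dropped at the cost of further logarithmic factors [17]. Nuclear norm minimization recovers a Hankel matrix of rank $r$ from $O(r\log^2n)$ Gaussian measurements [6]. These results do not assume positivity.

Least squares over moment sequences is known to be consistent for autocovariances of reversible Markov chains [5]. For monotone sequences with $r$ pieces, least squares has squared error $O(\sigma^2r\log(en/r))$ [4, 8].

Our work shows that for the positive semidefinite Hankel cone the logarithm is added to the number of parameters instead of multiplying it. We also show that the resulting leading term cannot be improved near any point of the cone.

We first fix the notation. Throughout, $n\ge2$ and $N=2n-2$, and $C$ denotes positive absolute constants. We identify $h=(h_0,\dots,h_N)$ with the Hankel matrix $(h_{i+j})_{0\le i,j<n}$. The space of these matrices is $\mathcal H_n$, and $\mathcal K$ is the cone of its positive semidefinite members. We write $U\bullet V=\operatorname{trace}(U^TV)$ and $\|U\|_F^2=U\bullet U$.

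Given a data matrix $F$, the problem of [1] is
$$\text{minimize }\ \|F-X\|_F\quad\text{subject to }\ X\in\mathcal K. \tag{1.1}$$
Its solution is denoted by $\hat H$. We take $F=M+G$, where $M$ is fixed and $G$ is random. The noise $G$ has *level* $\sigma$ if
$$\mathbb E(G\bullet Y)^2\le\sigma^2\|Y\|_F^2\qquad\forall\,Y\in\mathcal H_n. \tag{1.2}$$
It is *Gaussian* if its entries are independent $N(0,\sigma^2)$ variables. For $H\in\mathcal K$, put
$$k(H,\sigma)=\min\{\operatorname{rank}X:\ X\in\mathcal K,\ \|X-H\|_F\le\sigma\}.$$

Our main result, Theorem 5.1, states that for every $M=H\in\mathcal K$ and Gaussian noise, with $k=k(H,\sigma)$,
$$2k-C\log n\log(k+2)\ \le\ \sigma^{-2}\,\mathbb E\|\hat H-H\|_F^2\ \le\ 2k+300\log n. \tag{1.3}$$
The left side also bounds from below the worst-case error of every estimator near $H$.

A matrix of rank $k<n$ in $\mathcal K$ has $2k$ parameters, whereas averaging the antidiagonals of $F$ leaves the error $(2n-1)\sigma^2$. Thus positivity alone reduces the error to the parameter count, up to logarithmic terms. No separation of the nodes of $H$ is assumed.

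Section 2 contains two estimates for the moment curve. The upper bound, with consequences for the rank of $\hat H$ and for exact recovery, is proved in Section 3. Section 4 shows that $\mathcal K$ contains a large ball near each of its points, and Section 5 deduces the lower bounds. Examples are given in Section 6 and conclusions in Section 7.

## 2 The Moment Curve

For $\theta$ on the circle $\mathbb T=\mathbb R/\pi\mathbb Z$, let
$$a(\theta)=(\cos^{N-i}\theta\,\sin^i\theta)_{i=0}^N .$$
An *atom* with *node* $\theta$ is a nonnegative multiple of $a(\theta)$. Any $N+1$ vectors $a(\theta)$ with distinct nodes are independent. The cone $\mathcal K$ consists of the finite sums of atoms, and an element of rank $r$ is a sum of $r$ nonzero atoms with distinct nodes; see [15] or [18, Lemma 6.1].

For a finite set $A\subset\mathbb T$, put
$$V_A=\operatorname{span}\{a(\alpha):\alpha\in A\},\qquad L_A=\operatorname{span}\{a(\alpha),a'(\alpha):\alpha\in A\}.$$
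If $|A|<n$, then $\dim L_A=2|A|$ by Hermite interpolation.

The isometry **hvec** of [1] expresses that $\|h\|_F^2=\sum_i\min(i+1,N+1-i)h_i^2$. We replace these weights by comparable ones:
$$\omega_i=\frac{(i+1)(N+1-i)}{N+2},\qquad \langle h,h'\rangle=\sum_i\omega_ih_ih_i',\qquad |h|^2=\langle h,h\rangle .$$
Then
$$|h|\le\|h\|_F\le\sqrt2\,|h|. \tag{2.1}$$
Unless the Frobenius norm is named, distances and orthogonality refer to $\langle\cdot,\cdot\rangle$.

Each $y\in\mathbb R^{N+1}$ defines a binary form $p_y(\xi,\eta)=\sum_i\omega_iy_i\xi^{N-i}\eta^i$. We write $p(\theta)$ for $p(\cos\theta,\sin\theta)$, so that $p_y(\theta)=\langle y,a(\theta)\rangle$. The beta integral gives
$$\langle a(\theta),a(\varphi)\rangle=(N+1)(N+3)\int_0^1t(1-t)\big((1-t)\cos\theta\cos\varphi+t\sin\theta\sin\varphi\big)^Ndt\ \ge0. \tag{2.2}$$
This vanishes only when $\{\theta,\varphi\}=\{0,\pi/2\}$. Hence, if $y$ is a nonzero multiple of some $a(\theta)$, then $p_y$ does not change sign and vanishes at no more than one point.

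### 2.1 Counting zeros

We use two classical results; see [19] for the first and [9] for the second.

**Theorem 2.1**

1. *(Sylvester) Let $f=\sum_jc_j(\xi\cos\theta_j+\eta\sin\theta_j)^N$, with $N$ even, all $c_j\ne0$, and distinct $\theta_j$ in cyclic order on $\mathbb T$. Suppose $f$ is not a multiple of the $N$th power of a linear form. Then the number of real linear factors of $f$, with multiplicity, is at most the number of cyclic sign changes of $(c_j)$.*
2. *(Laguerre) A real polynomial $\sum_ib_ix^i$ has at least as many nonreal zeros as $\sum_ib_ix^i/(i+1)!$.*

The next lemma is the reason for our choice of weights.

**Lemma 2.1** *Let $y=\sum_jc_ja(\theta_j)$, with distinct nodes in cyclic order, and suppose $y$ is not a multiple of any $a(\theta)$. Then the number of zeros of $p_y$ on $\mathbb T$, with multiplicity, is at most the number of cyclic sign changes of $(c_j)$.*

**Proof** The form $f$ of Theorem 2.1 has coefficients $\binom Niy_i$, and
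$$\omega_i=\binom Ni\frac{(i+1)!\,(N-i+1)!}{(N+2)\,N!}.$$
So a positive multiple of $f$ arises from $p_y$ on dividing the $i$th coefficient by $(i+1)!$ and then by $(N-i+1)!$. Apply Laguerre's theorem in the variable $\eta/\xi$ and then in $\xi/\eta$. It follows that $p_y$ has no more real linear factors than $f$. Sylvester's theorem completes the proof. □

**Lemma 2.2** *Let $|A|<n$, and let $y$ be the projection of $a(\theta)$ onto $L_A^\perp$. Then $p_y\ge0$ on $\mathbb T$.*

**Proof** We may assume $\theta\notin A$. Let $r=|A|$ and $B=A\cup(A+\varepsilon)$, with $\varepsilon>0$ small. Let $y_\varepsilon$ be the projection of $a(\theta)$ onto $V_B^\perp$. Then $p_{y_\varepsilon}$ vanishes on $B$, and $p_{y_\varepsilon}(\theta)=|y_\varepsilon|^2>0$.

The vector $y_\varepsilon$ involves at most $2r+1$ nodes. A number of cyclic sign changes is even, so its coefficients have at most $2r$ of them. By Lemma 2.1, either $y_\varepsilon$ is a multiple of an atom, or the $2r$ points of $B$ are simple zeros of $p_{y_\varepsilon}$ and there are no others. In both cases $p_{y_\varepsilon}\ge0$ outside the arcs $[\alpha,\alpha+\varepsilon]$, $\alpha\in A$. As $\varepsilon\to0$, we have $V_B\to L_A$, and so $y_\varepsilon\to y$. □

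### 2.2 The length of the projected curve

For a polynomial $p(z)=\sum_{i\le N}p_iz^i$, put $\|p\|^2=\sum_ip_i^2/\omega_i$. Then $\|p_y(1,\cdot)\|=|y|$.

**Lemma 2.3** *Let $|x|\le1$ and $\nu=\min\{N,1/(1-|x|)\}$. If $p(z)=(z-x)f(z)$ has degree at most $N$, then $\|f\|\le\sqrt5\,\nu\|p\|$.*

**Proof** Consider first the indices with $i+1>\nu/2$. We have $f_i=\sum_{j=0}^{N-1-i}x^jp_{i+1+j}$ and
$$\sqrt{\frac{\omega_{i+1+j}}{\omega_i}}\le\sqrt{1+\frac{j+1}{i+1}}\le1+\frac{j+1}{\nu}.$$
Also $\sum_{j<N}|x|^j(1+(j+1)/\nu)\le2\nu$. By Young's convolution inequality, these indices contribute at most $4\nu^2\|p\|^2$ to $\|f\|^2$.

If $i+1\le\nu/2$, then $\nu\ge2$ and $|x|^{-i-1}\le(1-1/\nu)^{-\nu/2}\le2$. Moreover, $\omega_j\le\omega_i$ for $j\le i$. From $f_i=-\sum_{j\le i}x^{j-i-1}p_j$ we get
$$f_i^2/\omega_i\le4(i+1)\|p\|^2\le2\nu\|p\|^2 .$$
There are at most $\nu/2$ such indices, so they contribute at most $\nu^2\|p\|^2$. □

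Let $W$ be a nonzero real binary form of degree $s\le N$. Let $\mathcal U_W$ be the space of those $y$ for which $p_y=Wq$ with a form $q$. Define $\kappa(\theta)\in\mathcal U_W$ by $\langle y,\kappa(\theta)\rangle=q(\theta)$. This vector is smooth in $\theta$ and never zero, and the projection of $a(\theta)$ onto $\mathcal U_W$ is $W(\theta)\kappa(\theta)$. Put
$$u(\theta)=\frac{\kappa(\theta)}{|\kappa(\theta)|},\qquad J=\lceil9(1+\log N)\rceil\le24\log n .$$

The normalized moment curve has logarithmic length [10]. The next lemma gives such a bound for every $W$, whatever its degree and zeros.

**Lemma 2.4** *The curve $u(\theta)$, $-\pi/4\le\theta\le3\pi/4$, has length less than $J$.*

**Proof** For $x=\tan\theta\in[-1,1]$, the vector $\kappa_x=\kappa(\theta)/\cos^{N-s}\theta$ represents $y\mapsto q(1,x)$. Therefore
$$|\kappa_x|\,\Big|\frac{du}{dx}\Big|=\max\{\partial_xq(1,x):\ y\in\mathcal U_W,\ |y|\le1,\ q(1,x)=0\}.$$
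For such a $y$, write $q(1,z)=(z-x)\tilde q(z)$. Then $W(1,z)\tilde q(z)=p_{\tilde y}(1,z)$ for some $\tilde y\in\mathcal U_W$, and $|\tilde y|\le\sqrt5\,\nu$ by Lemma 2.3. Hence
$$\partial_xq(1,x)=\tilde q(x)=\langle\tilde y,\kappa_x\rangle\le\sqrt5\,\nu|\kappa_x| .$$
The length over $|\theta|\le\pi/4$ is thus at most $\sqrt5\int_{-1}^1\nu\,dx=2\sqrt5(1+\log N)$. Since $\omega_i=\omega_{N-i}$, exchanging $\xi$ and $\eta$ gives the same bound on $[\pi/4,3\pi/4]$. □

We identify $\mathbb T$ with $[-\pi/4,3\pi/4)$. For a given $W$, we divide it into intervals $I_1,\dots,I_J$, on each of which $u$ has length less than $1$.

**Proposition 2.1**

1. *If $|B|\le N$, there is $B'\supset B$ with $|B'|\le|B|+J$ such that, for all $\theta$,*
$$\operatorname{dist}(a(\theta),V_{B'})\le\tfrac12\operatorname{dist}(a(\theta),V_B).$$
2. *Let $|A|<n$ and $W(\theta)=\prod_{\alpha\in A}\sin^2(\theta-\alpha)$. The projection $y$ of any $h\in\mathcal K$ onto $L_A^\perp$ has the form $y=\sum_iw_iu(\theta_i)$, with $w_i\ge0$ and $\theta_i\notin A$. If $\mu_l=\sum_{\theta_i\in I_l}w_i$, then*
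$$|y|^2\ge\frac12\sum_{l=1}^J\mu_l^2\ge\frac1{2J}\Big(\sum_iw_i\Big)^2. \tag{2.3}$$

**Proof** For part 1, take $W=\prod_{\beta\in B}\sin(\theta-\beta)$, so that $\mathcal U_W=V_B^\perp$. Choose $\beta_l\notin B$ with $|u(\theta)-u(\beta_l)|\le1/2$ for all $\theta\in I_l$, and add these points to $B$. Each $u(\beta_l)$ lies in $V_{B'}$, which gives the claim.

In part 2 we have $\mathcal U_W=L_A^\perp$ and $W\ge0$, which gives the form of $y$. By Lemma 2.2, all the products $\langle u(\theta_i),u(\theta_j)\rangle$ are nonnegative. Within one interval $I_l$ they exceed $\cos1>1/2$. This proves (2.3). □

## 3 Upper Bounds for the Error

For $H\in\mathcal K$, let $T_H$ be the cone generated by $\mathcal K-H$, and put
$$S_H=\sup_{Y\in T_H}\big(2\,G\bullet Y-\|Y\|_F^2\big).$$
By scaling, $G\bullet Y\le\sqrt{S_H}\,\|Y\|_F$ for all $Y\in T_H$.

**Proposition 3.1** *If $H\in\mathcal K$ has rank $r$ and $G$ has level $\sigma$, then $\mathbb E S_H\le\sigma^2(2r+12J)$.*

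**Proof** If $r=n$, this follows from $\dim\mathcal H_n<2n$. Otherwise, let $A$ be the set of nodes of $H$, so that $T_H\subset\mathcal K+L_A$. Let $\Pi$ be the Frobenius projection onto $L_A$, and let $Q=I-\Pi$.

Take $Y\in T_H$, and let $y$ be its projection onto $L_A^\perp$. Part 2 of Proposition 2.1 applies to $y$. We have $QY=Qy$, and (2.1) gives
$$\|Qy\|_F=\min_{z\in L_A}\|y-z\|_F\ge|y|.$$
Put $g(\theta)=G\bullet Qu(\theta)$ and $g_l=\sup_{I_l}|g|$. By (2.3),
$$2\,G\bullet Y-\|Y\|_F^2\le\|\Pi G\|_F^2+\sum_l\Big(2\mu_lg_l-\frac{\mu_l^2}2\Big)\le\|\Pi G\|_F^2+2\sum_lg_l^2 .$$

By (1.2) and (2.1),
$$\mathbb E\|\Pi G\|_F^2\le2r\sigma^2,\qquad \mathbb Eg^2\le2\sigma^2,\qquad \mathbb E(g')^2\le2\sigma^2|u'|^2 .$$
For a fixed $\theta_0\in I_l$, we have $g_l^2\le g(\theta_0)^2+2\int_{I_l}|gg'|$. Since $\int_{I_l}|u'|<1$, the Cauchy–Schwarz inequality gives $\mathbb Eg_l^2\le6\sigma^2$. □

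**Theorem 3.1** *Let $M$ be any real $n\times n$ matrix, and let $G$ have level $\sigma$. Then*
$$\mathbb E\|\hat H-M\|_F^2\le\min_{H\in\mathcal K}\big\{\|H-M\|_F^2+2\sigma^2\operatorname{rank}H\big\}+288\,\sigma^2\log n .$$
*If $M\in\mathcal K$, the right side is at most $\sigma^2(2k(M,\sigma)+300\log n)$.*

**Proof** We use the reduction to tangent cones of [4]. The solution of (1.1) satisfies
$$(F-\hat H)\bullet(X-\hat H)\le0\qquad\forall\,X\in\mathcal K. \tag{3.1}$$
Hence $\|F-\hat H\|_F^2+\|\hat H-H\|_F^2\le\|F-H\|_F^2$. Substituting $F=M+G$, we obtain
$$\|\hat H-M\|_F^2\le\|H-M\|_F^2+2\,G\bullet(\hat H-H)-\|\hat H-H\|_F^2\le\|H-M\|_F^2+S_H .$$
Now apply Proposition 3.1. □

The theorem covers data covariance matrices. If $F$ is the sample covariance of $m$ independent centred Gaussian vectors with covariance $M$, then (1.2) holds with $\sigma^2=2\|M\|_2^2/m$.

**Proposition 3.2** *Let $G$ be Gaussian, and let $M_0$ be the Frobenius projection of $M$ onto $\mathcal K$. Suppose $H\in\mathcal K$ has rank $r$ and*
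$$\|H-M_0\|_F\le\sigma,\qquad \|H-M_0\|_F\,\|M-M_0\|_F\le\sigma^2 .$$
*Then, with $s=2r+12J$,*
$$\mathbb E\operatorname{rank}\hat H\le\sigma^{-2}\,\mathbb E(G\bullet\hat H)\le s+2\sqrt s .$$

**Proof** As in [16], Gaussian integration by parts shows that the middle term is the expected trace of the derivative of the Lipschitz map $F\mapsto\hat H$. This derivative exists almost everywhere and is positive semidefinite.

The residual $F-\hat H$ is Frobenius orthogonal to each atom of $\hat H$. So a small change of $F$ in the span of these atoms changes $\hat H$ by the same amount. The derivative is the identity on this span, which proves the first inequality.

Let $\Delta=\hat H-H$. Since $(M-M_0)\bullet(\hat H-M_0)\le0$, we have $(M-M_0)\bullet\Delta\le\sigma^2$. Then (3.1) gives
$$\|\Delta\|_F^2\le(M-H+G)\bullet\Delta\le\sigma^2+(\sigma+\sqrt{S_H})\|\Delta\|_F .$$
Hence $\|\Delta\|_F\le\sqrt{S_H}+2\sigma$, and so $G\bullet\Delta\le S_H+2\sigma\sqrt{S_H}$. Take expectations, using $\mathbb E(G\bullet H)=0$. □

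**Corollary 3.1** *Let $H\in\mathcal K$ have rank $r<n$, and let $A_1,\dots,A_m$ be independent matrices with independent standard normal entries. If $t>0$ and*
$$\sqrt{m-1}\ge\sqrt{2r+288\log n}+t,$$
*then, with probability at least $1-e^{-t^2/2}$, $H$ is the only $X\in\mathcal K$ with $A_i\bullet X=A_i\bullet H$ for all $i$. If $m<2r$, then almost surely it is not the only one.*

**Proof** By Proposition 3.1, the set of Frobenius unit vectors of $T_H$ has Gaussian width $w\le\sqrt{2r+288\log n}$. Gordon's inequality (see [7]) says that the minimum of $(\sum_i(A_i\bullet Y)^2)^{1/2}$ over this set has mean at least $\sqrt{m-1}-w$. This minimum is $1$-Lipschitz in the $A_i$, so Gaussian concentration gives the first claim.

For the second, vary the $2r$ nodes and weights of $H$. The derivative of the measurements with respect to them is almost surely onto $\mathbb R^m$. The implicit function theorem then gives a curve of solutions. □

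## 4 Approximation by Matrices of Lower Rank

For $h\in\mathcal K$, put
$$\delta_j(h)=\min\{|h-z|:\ z\in\mathcal K,\ \operatorname{rank}z\le j\}.$$

### 4.1 Two quadrature lemmas

The following lemmas are variants of the principal representations of classical moment theory [15]. In each, $2j$ linear conditions are met with only $j$ atoms.

**Lemma 4.1** *If $h\in\mathcal K$ and $|A|=j<n$, then $\delta_j(h)\le\operatorname{dist}(h,L_A)$.*

**Proof** Let $P$ be the projection onto $L_A$. For $t>0$, let $h_t$ minimize $|z|^2+t|P(z-h)|^2$ over $\mathcal K$, and put $y=h_t+tP(h_t-h)$. The optimality conditions are $p_y\ge0$ and $\langle y,h_t\rangle=0$. So $p_y$ vanishes at the nodes of $h_t$. We claim that $s=\operatorname{rank}h_t$ is at most $j$.

If $y=0$, then $h_t\in L_A$. Choose $y'$ with $p_{y'}(\theta)=\prod_{\alpha\in A}\sin^2(\theta-\alpha)$. Then $\langle y',h_t\rangle=0$, so the nodes of $h_t$ lie in $A$.

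Suppose $y\ne0$ and $s\ge1$. By (2.2), $p_{h_t}$ is positive at the nodes of $h_t$. For small $\varepsilon>0$, the function $p_{y-\varepsilon h_t}$ is therefore negative at these nodes and positive somewhere on each arc between them. It has at least $2s$ sign changes, and so do its small perturbations.

On the other hand, $y-\varepsilon h_t\in\mathcal K+L_A$, and
$$\pm a'(\alpha)=\lim_{\gamma\downarrow0}\frac{a(\alpha\pm\gamma)-a(\alpha)}{\gamma}.$$
So $y-\varepsilon h_t$ is a limit of combinations of vectors $a(\theta)$ with at most $j$ negative coefficients. Lemma 2.1 gives $2s\le2j$, and the claim follows.

Finally,
$$0\le\langle y,h-h_t\rangle=\langle h_t,h-h_t\rangle-t|P(h-h_t)|^2 .$$
Since $\langle h_t,h-h_t\rangle\le|h|^2/4$, we get $Ph_t\to Ph$ as $t\to\infty$. Since $\langle h_t,h-h_t\rangle\ge0$, we also get
$$\delta_j(h)^2\le|h-h_t|^2\le|h|^2-|h_t|^2\le|h|^2-|Ph_t|^2 .$$
Let $t\to\infty$. □

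**Lemma 4.2** *Let $h\in\mathcal K$, $1\le j<n$ and $|B|\le2j$. Then some $h'\in\mathcal K$ of rank at most $j$ satisfies $h'-h\perp V_B$.*

**Proof** Let $P$ be the projection onto $V_B$, and choose $\beta\notin B\cup\{0,\pi/2\}$. By (2.2), $\langle a(\beta),z\rangle$ is positive on $\mathcal K\setminus\{0\}$. Hence $2\langle a(\beta),z\rangle+t|P(z-h)|^2$ has a minimizer $h_t$ over $\mathcal K$.

The vector $y=a(\beta)+tP(h_t-h)$ is nonzero and involves at most $2j+1$ nodes. By optimality, $p_y\ge0$ and $p_y$ vanishes at the nodes of $h_t$. These zeros are multiple, so Lemma 2.1 gives $\operatorname{rank}h_t\le j$. If $y$ is a multiple of an atom, the rank is at most $1$ by (2.2).

Comparison with $z=h$ shows that $h_t$ stays bounded and $P(h_t-h)\to0$ as $t\to\infty$. Take a limit point. □

### 4.2 Geometric decay

**Theorem 4.1** *For every $h\in\mathcal K$ and $j\ge0$,*
$$\delta_{j+1}(h)^2\le\Big(1-\frac1{2J}\Big)\delta_j(h)^2 .$$
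*In particular, $\delta_{j+i}(h)\le e^{-i/(4J)}\delta_j(h)$ for all $i\ge0$.*

**Proof** If $j+1\ge n$, the left side is zero. Otherwise, let $A$ be the set of nodes of a best approximant of rank at most $j$. Let $y=\sum_iw_iu(\theta_i)$ be the projection of $h$ onto $L_A^\perp$, so that $|y|\le\delta_j(h)$. If $y=0$, Lemma 4.1 gives $\delta_j(h)=0$.

If $y\ne0$, then $|y|^2=\sum_iw_i\langle y,u(\theta_i)\rangle$. By (2.3), some $i$ satisfies $\langle y,u(\theta_i)\rangle\ge|y|/\sqrt{2J}$. Since $u(\theta_i)\in L_{A\cup\{\theta_i\}}$,
$$\operatorname{dist}(h,L_{A\cup\{\theta_i\}})^2\le\Big(1-\frac1{2J}\Big)|y|^2 .$$
Apply Lemma 4.1. □

**Corollary 4.1** *For $H\in\mathcal K$, we have $k(H,\sigma)\le C\log n\log(2+\|H\|_F/\sigma)$. For every matrix $M$ and Gaussian $G$,*
$$\mathbb E\operatorname{rank}\hat H\le C\log n\log(2+\|M\|_F/\sigma).$$

**Proof** The first claim follows from Theorem 4.1 and (2.1). For the second, use the first to approximate $M_0$ within $\sigma^2/(\sigma+\|M\|_F)$, and apply Proposition 3.2. □

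### 4.3 Balls inside the cone

The next proof uses a maximal volume choice, an idea familiar from matrix approximation [13].

**Proposition 4.1** *Let $h\in\mathcal K$ have rank $m$. Let $1\le j<m$ and $0<\rho\le\delta_j(h)$, and let $\ell\ge0$ be an integer with $d=2j-\ell J\ge2$. Then there are a point $z$ with $|z-h|\le\rho$ and a subspace $V$ of dimension $d$ such that*
$$z+v\in\mathcal K\quad\text{whenever }v\in V\text{ and }|v|\le\frac{2^\ell\rho}{12m^2}.$$

**Proof** Call a tuple of atoms $(v_i)$ *admissible* if $z-\sum_iv_i\in\mathcal K$ for some $z$ with $|z-h|\le\rho$. By (2.2), this forces $|v_i|\le|z|$, so the admissible $d$-tuples form a compact set.

Choose an admissible $d$-tuple, with its point $z$, that spans a parallelotope of maximal volume. This volume is positive, because all sufficiently small tuples are admissible and $d\le N$. Let $V$ be the span of the tuple. Let $\tau$ be the least distance from one $v_i$ to the span of the others, attained at $i=d$, say.

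The set $z+\sum_i[-1,1]v_i$ lies in $\mathcal K$ and contains the ball of radius $\tau$ about $z$ in $z+V$. It remains to bound $\tau$ from below.

Let $v$ be any single admissible atom. By convexity, the tuple
$$\big((1-1/d)v_1,\dots,(1-1/d)v_{d-1},\,v/d\big)$$
is admissible. Since $(1-1/d)^{d-1}\ge1/3$, maximality gives $\operatorname{dist}(v,V)\le3d\tau$. Now apply part 1 of Proposition 2.1 $\ell$ times. We obtain a set $B$ with $|B|\le2j$ such that
$$\operatorname{dist}(v,V_B)\le2^{-\ell}\,3d\tau\quad\text{for every admissible atom }v. \tag{4.1}$$

Take $h'$ from Lemma 4.2. Then $|h'-h|\ge\delta_j(h)\ge\rho$, so $t=\rho/|h'-h|\le1$. Each atom of $th'$ is admissible, with the point $(1-t)h+th'$. Each atom of $th$ is admissible, with the point $h$. As $th'-th\perp V_B$, (4.1) gives
$$\rho=\operatorname{dist}(th'-th,V_B)\le(j+m)\,2^{-\ell}\,3d\tau\le12m^2\,2^{-\ell}\tau .\qquad\square$$

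**Theorem 4.2** *Let $H\in\mathcal K$, $\sigma>0$ and $k=k(H,\sigma)$. There are a matrix $Z$ with $\|Z-H\|_F\le\sigma$ and a subspace $V\subset\mathcal H_n$ such that*
$$2k-C\log n\log(k+2)\le\dim V\le2k$$
*and $Z+Y\in\mathcal K$ for all $Y\in V$ with $\|Y\|_F\le k^2\sigma$. Moreover, $V=\{0\}$ unless $k\ge J$.*

**Proof** If $k<J$, take $Z=H$ and $V=\{0\}$. Otherwise put
$$\ell=\lceil\log_2(2400k^4)\rceil,\qquad d=2(k-1)-\ell J .$$
If $d<2$, the same trivial choice works.

Let $d\ge2$. By (2.1), $\delta_k(H)\le\sigma$ and $\delta_{k-1}(H)>\sigma/\sqrt2$. Theorem 4.1 gives $h\in\mathcal K$ of rank $m\le k+6J\le7k$ with $|h-H|\le\sigma/4$. Then $\delta_{k-1}(h)\ge\sigma/4$, and in particular $m\ge k$.

Apply Proposition 4.1 with $j=k-1$ and $\rho=\sigma/4$. The radius obtained is at least $2^\ell\sigma/(48\cdot49k^2)\ge k^2\sigma$, and the centre satisfies $|z-H|\le\sigma/2$. Use (2.1) to return to the Frobenius norm. □

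## 5 Lower Bounds and Optimality

In this section $G$ is Gaussian. An *estimator* $\tilde H$ is any measurable matrix function of $F$. Its error at $M$ is
$$\mathcal R(\tilde H,M)=\mathbb E\|\tilde H(M+G)-M\|_F^2 .$$

**Lemma 5.1** *If $\mathcal B$ is a $d$-dimensional Frobenius ball of radius $\tau$, then every estimator satisfies*
$$\sup_{M\in\mathcal B}\mathcal R(\tilde H,M)\ge d\sigma^2-\pi^2d^2\sigma^4/\tau^2 .$$

**Proof** The ball contains a cube of half-side $b=\tau/\sqrt d$. Give its coordinates independent prior densities $b^{-1}\cos^2(\pi x/2b)$, each of Fisher information $\pi^2/b^2$. By the van Trees inequality [12], the mean square error in each coordinate is at least
$$(\sigma^{-2}+\pi^2/b^2)^{-1}\ge\sigma^2-\pi^2d\sigma^4/\tau^2 .\qquad\square$$

**Theorem 5.1** *Let $H\in\mathcal K$, $\sigma>0$ and $k=k(H,\sigma)$, and let the noise be Gaussian. Put*
$$\lambda=\log n\log(k+2),\qquad \mathcal N=\{M\in\mathcal K:\ \|M-H\|_F\le(k+1)\sigma\}.$$
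*Then*
$$\sigma^2(2k-C\lambda)\le\mathcal R(\hat H,H)\le\sigma^2(2k+300\log n), \tag{5.1}$$
$$\sigma^2(2k-C\lambda)\le\inf_{\tilde H}\sup_{M\in\mathcal N}\mathcal R(\tilde H,M)\le\sup_{M\in\mathcal N}\mathcal R(\hat H,M)\le\sigma^2(2k+C\lambda). \tag{5.2}$$
*In particular, if $n\to\infty$ and $k/(\log n\log\log n)\to\infty$, all three errors are $(2+o(1))k\sigma^2$.*

**Proof** The upper bound in (5.1) is Theorem 3.1. For $M\in\mathcal N$ we have $\delta_k(M)\le(k+2)\sigma$, so Theorem 4.1 gives $k(M,\sigma)\le k+C\lambda$. This proves the upper bound in (5.2).

Take $Z$ and $V$ from Theorem 4.2, and let $d=\dim V$. If $d=0$, the lower bounds are trivial. So assume $d>0$, and hence $k\ge J$.

The ball of radius $k\sigma$ about $Z$ in $Z+V$ lies in $\mathcal N$. Since $d\le2k$, Lemma 5.1 gives the lower bound $\sigma^2(d-4\pi^2)$. This proves (5.2).

For the lower bound in (5.1), let $F=H+G$, $\Delta=\hat H-H$ and $D=Z-H$. Let $\Pi$ be the Frobenius projection onto $V$. Put $X=Z+Y$ in (3.1), and maximize over $Y\in V$ with $\|Y\|_F\le k^2\sigma$. This gives
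$$k^2\sigma\,\|\Pi(G-\Delta)\|_F\le(G-\Delta)\bullet(\Delta-D)\le G\bullet\Delta-G\bullet D+\sigma^2/4 .$$

Apply Proposition 3.2 to an approximant of $H$ of rank $k$, so that $s\le14k$. It yields $\mathbb E(G\bullet\Delta)\le22k\sigma^2$. Hence $\mathbb E\|\Pi(G-\Delta)\|_F\le23\sigma/k$. Since $\mathbb E\|\Pi G\|_F\ge\sigma\sqrt{d-1}$, we obtain
$$\mathbb E\|\Delta\|_F\ge\sigma\big(\sqrt{d-1}-23/k\big).$$
By Jensen's inequality and $d\le2k$, it follows that $\mathbb E\|\Delta\|_F^2\ge\sigma^2(d-C)$. □

The estimators in (5.2) may depend on $H$ and $\sigma$. The solution of (1.1) uses neither.

## 6 Examples

The noise is again Gaussian. For $0\le t\le\frac14\log n$, let $v_t=\operatorname{sech}t\,(\tanh^it)_{i=0}^{n-1}$. Then $v_tv_t^T\in\mathcal K$. Since $\tanh t\le1-n^{-1/2}$, summing a geometric series gives
$$(1-e^{-2\sqrt n})\operatorname{sech}(s-t)\le v_s^Tv_t\le\operatorname{sech}(s-t). \tag{6.1}$$

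### 6.1 Purely random data

The term $\log n$ in Theorem 3.1 cannot be removed. Let $M=0$, and put $U_i=v_iv_i^T$ for the integers $0\le i\le\frac14\log n$. By (6.1), the Frobenius Gram matrix of the $U_i$ has row sums at most $3$.

We have $\|\hat H\|_F^2=\sup_{Y\in\mathcal K}(2\,G\bullet Y-\|Y\|_F^2)$. The choice $Y=\frac13\sum_i(G\bullet U_i)_+U_i$ gives
$$\mathbb E\|\hat H\|_F^2\ge\frac13\sum_i\mathbb E(G\bullet U_i)_+^2\ge\frac{\sigma^2\log n}{30}.$$

### 6.2 Matrices of bounded norm

**Corollary 6.1** *Let $\mathcal B_R=\{H\in\mathcal K:\|H\|_F\le R\}$ and $\Gamma=R/\sigma$. Suppose $n\to\infty$, $\log\Gamma/\log\log n\to\infty$ and $\log\Gamma\le\sqrt n$. Then*
$$\sup_{M\in\mathcal B_R}\mathcal R(\hat H,M)=(1+o(1))\inf_{\tilde H}\sup_{M\in\mathcal B_R}\mathcal R(\tilde H,M),$$
*and both sides are of order $\sigma^2\log n\log\Gamma$.*

**Proof** Let $k^*$ be the maximum of $k(H,\sigma)$ over $\mathcal B_R$. By Corollary 4.1, $k^*\le C\log n\log\Gamma$.

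For a lower bound on $k^*$, put $\gamma=\pi^2/\log\Gamma$ and $m=\lfloor\log n/(4\gamma)\rfloor+1$. By Poisson summation, the Toeplitz matrix $(\operatorname{sech}((i-j)\gamma))$ has symbol
$$\frac\pi\gamma\sum_{l\in\mathbb Z}\operatorname{sech}\frac{\pi(\theta+2\pi l)}{2\gamma}.$$
For large $n$, this is at least $e^{-\pi^2/(2\gamma)}=\Gamma^{-1/2}$. By (6.1), the matrix
$$H=\frac Rm\sum_{i=0}^{m-1}v_{i\gamma}v_{i\gamma}^T\in\mathcal B_R$$
has $m$ eigenvalues of size at least $(R/m)(\Gamma^{-1/2}-me^{-2\sqrt n})$. This exceeds $\sigma$ for large $n$. By the Eckart–Young theorem [11], $k^*\ge m$.

Thus $k^*$ has order $\log n\log\Gamma$, and $\log n\log(k^*+2)=o(k^*)$. Theorem 3.1 bounds the error of $\hat H$ on $\mathcal B_R$ by $(2+o(1))k^*\sigma^2$.

Now apply Theorem 4.2 at a matrix attaining $k^*$. For large $n$ we have $(k^*+1)\sigma\le R$, so the ball of radius $k^*\sigma/2$ about $Z/2$ in $Z/2+V$ lies in $\mathcal B_R$. Lemma 5.1 gives the lower bound $(2-o(1))k^*\sigma^2$ for every estimator. □

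The hypotheses hold, for example, when $R/\sigma$ is any fixed positive power of $n$.

## 7 Conclusions

Under Gaussian noise, the nearest positive semidefinite Hankel matrix has mean square error $2k\sigma^2$, up to logarithmic terms, at every point of the cone. When $k$ is much larger than $\log n\log\log n$, no rank constraint, penalty or other method improves the leading term of the local worst-case error. For any input perturbed by such noise, the solution has expected rank $O(\log^2n)$ when the signal-to-noise ratio is polynomial in $n$. The logarithmic length of the moment curve, which makes the cone nearly degenerate, is also what removes the noise.

The lower bounds give no information when $k$ is smaller than a constant times $\log n\log\log n$. We do not know whether the factor $\log(k+2)$ in them can be removed. The constants have not been optimized, and the results concern the exact solution of (1.1), not its computation in floating point.
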